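\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[compact]{titlesec}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection. }{0pt}{}[]

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{conditions}{Basic conditions}
\newtheorem*{stability}{Stability conditions}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\textnormal{\tiny T}}
\newcommand{\ct}{\textnormal{\tiny H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\mathopen{|\mkern-1.5mu|\mkern-1.5mu|}#1\mathclose{|\mkern-1.5mu|\mkern-1.5mu|}}

\title{Fast randomized iteration: the error bound from a scalar recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

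\begin{abstract}
We give a short proof of the main error bound of Lim and Weare for fast
randomized iteration. The proof applies the identity ``mean square equals
squared mean plus variance'' to one compression of a fixed vector, and then
solves a scalar recursion. It uses weaker stability conditions than the
original and gives a smaller leading constant. It also shows that the original
statement needs a correction: the term of order $1/m$ must involve the fourth
moment of the size of the iterates, in place of the second. We show by example
that no lower moment suffices. For linear iterations and for normalized power
iteration the correction changes nothing, and we recover the original bounds,
including the dimension independent bound for non-negative matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}

The classical iterative methods of numerical linear algebra assume that one can
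store a vector of the length of the solution. In quantum chemistry and
statistical physics this is often impossible, and diffusion Monte Carlo methods
have long worked with sparse random vectors instead. Lim and Weare \cite{LW}
turned that practice into a general method, \emph{fast randomized iteration}
(FRI). Before each step of a deterministic iteration, the current vector is
replaced by an unbiased random vector with about $m$ non-zero entries. Their
main result, \cite[Theorem~2]{LW}, bounds the resulting error in terms of the
stability of the deterministic iteration, with no explicit reference to the
dimension.\footnote{Results in \cite{LW} are numbered as in the arXiv version.}

Later analyses have concentrated on particular iterations. Lu and Wang
\cite{LuWang} treat the power method for symmetric matrices, Greene et al.\
\cite{Greene} treat subspace iteration, and Weare and Webber \cite{WW} obtain
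rates faster than $m^{-1/2}$ for Richardson iteration. Haj{\l}asz et al.\
\cite{Hajlasz} give dimension independent guarantees for the power method with
deterministic truncation. Compression of the iterates of a Euclidean
contraction is studied in \cite{Chraibi}. For a general non-linear map under
the conditions of \cite{LW}, the only earlier argument we know is the original
one.

The goal of this article is to replace that argument by a simpler one. The
proof in \cite{LW} writes the error as a telescoping sum, separates a
martingale from it, shows that the cross terms in the square of the martingale
vanish, and regroups what is left into three sums. We follow a single number:
the root mean square error that would result if compression were switched off
after step $r$. Calling it $\rho_r$, we show that
\begin{equation}\label{rec}
\rho_{r+1}^2\le(\rho_r+b_r)^2+a_r^2,
\end{equation}
where $a_r$ and $b_r$ bound the standard deviation and the bias due to one
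compression. The triangle inequality in the plane then finishes the proof.

Both ideas behind \eqref{rec} are borrowed. Switching to the exact dynamics at
an intermediate time is the starting point in \cite{LW} and in the theory of
Feynman--Kac particle methods (see e.g.\ \cite{DM,DG}, and \cite{JR}, where it
is called backward error analysis). Recursions that weigh a one-step bias
against a one-step variance underlie Milstein's theorem on mean square
convergence (see \cite{Milstein}, and \cite[Theorem~1.1]{AC} for a recent
version). Those recursions are applied to the distance between two
trajectories, and so they incur a Lipschitz factor at every step. Applied to
$\rho_r$, the recursion has no such factor.

Our theorem differs from the printed one in one necessary respect. The bias due
to a compression is quadratic in the size of the vector compressed, so its mean
square involves a fourth moment. The bound in \cite[Theorem~2]{LW} has a second
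moment in this place and, in the generality stated there, it is false. We prove
the bound with the fourth moment and show that this is the lowest moment for
which it holds. The bound as printed follows whenever the iteration is affine
or the iterates have non-random $1$-norm, which includes both cases to which it
is applied in \cite{LW}.

Section~\ref{sec:gen} describes the scheme and the assumptions.
Section~\ref{sec:conv} states the error bound, the counterexample, and the
application to non-negative matrices. All proofs are listed at the end of the
article. None of them uses a result from \cite{LW}, and the proof of the error
bound does not depend on the others.

\section{The general setting}\label{sec:gen}

Let $\M$ be a measurable map from a subset of $\mathbb{C}^n$ to itself, and
write $\M^k$ for its $k$-fold composition. Starting from a fixed vector
$V_0=v_0$, we compare
\[
v_{r+1}=\M(v_r)\qquad\text{and}\qquad V_{r+1}=\M(\Phi_r(V_r)).
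\]
The compressions $\Phi_0,\Phi_1,\dots$ are independent, jointly measurable
random maps, whose dependence on $m$ we suppress. For a scalar random variable
$Z$ let $\norm{Z}_{L^2}=(\E|Z|^2)^{1/2}$. As in \cite{LW}, a random vector is
measured through its projections,
\[
\opnorm{X}=\sup_{\norm{f}_\infty\le1}\norm{f^\ct X}_{L^2}.
\]
Call $G\in\mathbb{C}^{n\times n}$ \emph{admissible} if
$\sum_i\max_j|G_{ij}|\le1$. For such a matrix the triangle inequality gives
\begin{equation}\label{rows}
\bigl\lVert\,\norm{GX}_1\bigr\rVert_{L^2}
\le\sum\nolimits_i\norm{(GX)_i}_{L^2}
\le\sum\nolimits_i\max\nolimits_j|G_{ij}|\,\opnorm{X}\le\opnorm{X}.
\end{equation}

\begin{conditions}
There is a constant $\gamma$ such that, for every $r$ and every fixed $v$,
\begin{equation}\label{basic}
\E[\Phi_r(v)]=v\qquad\text{and}\qquad
\opnorm{\Phi_r(v)-v}\le\delta(v):=\frac{\gamma}{\sqrt m}\norm{v}_1.
\end{equation}
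\end{conditions}

\begin{stability}
Fix a positive integer $T$ and sets $\mathcal X,\mathcal Y$ such that
$V_r\in\mathcal X$ and $\Phi_r(V_r)\in\mathcal Y$ almost surely for $r<T$.
There are constants $\alpha,L_1,L_2\ge0$ with the following property. For each
$1\le k\le T$, each $f$ with $\norm f_\infty\le1$, and each $v\in\mathcal X$,
there are admissible $G,G'$ and a row vector $p$ such that, for all
$y\in\mathcal Y$,
\begin{align}
|f^\ct\M^k(y)-f^\ct\M^k(v)|&\le L_1\alpha^k\norm{G(y-v)}_1,\label{st1}\\
|f^\ct\M^k(y)-f^\ct\M^k(v)-p(y-v)|&\le L_2\alpha^k\norm{G'(y-v)}_1^2.\label{st2}
\end{align}
\end{stability}

\begin{remark}\label{rem:LW}
The hypotheses of \cite[Theorem~2]{LW} imply these conditions. They require in
addition that $\mathcal X=\mathcal Y$, that $k=0$ be included, that $G$ and
$G'$ not depend on $v$, that $p=f^\ct A(v)$ for a bounded measurable matrix
function $A$, and that $\E\norm{\Phi_r(v)}_1^2\le C_b\norm v_1^2$ for a
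constant $C_b$.\footnote{The statement in \cite{LW} displays the normalization
only for $G$. Its proof uses it for $G'$ as well, and without it $L_2$ could be
made arbitrarily small by rescaling $G'$.}
\end{remark}

\section{Convergence}\label{sec:conv}

The size of the iterates enters the error through
\[
M_t=\max_{r<t}\bigl(\E\norm{V_r}_1^2\bigr)^{1/2}
\qquad\text{and}\qquad
N_t=\max_{r<t}\bigl(\E\norm{V_r}_1^4\bigr)^{1/4}.
\]

\begin{theorem}\label{main}
Under the basic and stability conditions, for $1\le t\le T$,
\begin{equation}\label{bound}
\opnorm{V_t-v_t}\le
\frac{\gamma L_1M_t}{\sqrt m}\Bigl(\sum_{k=1}^t\alpha^{2k}\Bigr)^{1/2}
+\frac{\gamma^2L_2N_t^2}{m}\sum_{k=1}^t\alpha^k,
\end{equation}
with the convention $0\cdot\infty=0$. Whether or not $N_t$ is finite, we also
have
\begin{equation}\label{crude}
\opnorm{V_t-v_t}\le\frac{\gamma L_1M_t}{\sqrt m}\sum_{k=1}^t\alpha^k.
\end{equation}
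\end{theorem}

For comparison, the bound printed in \cite[Theorem~2]{LW} is
\begin{equation}\label{printed}
\opnorm{V_t-v_t}\le
\frac{\gamma(L_1+L_2)M_t}{\sqrt m}\Bigl(\sum_{k=1}^t\alpha^{2k}\Bigr)^{1/2}
+\frac{\gamma^2L_2M_t^2}{m}\sum_{k=1}^t\alpha^k.
\end{equation}
If $\M$ is affine, as it is for linear systems and matrix exponentials, then we
may take $L_2=0$. If each $\norm{V_r}_1$ is non-random, as it is for normalized
power iteration with any matrix, then $N_t=M_t$. In both cases \eqref{bound}
gives \eqref{printed}, with $L_1$ in place of $L_1+L_2$. For any other
iteration, \eqref{bound} still implies \eqref{printed} as soon as
$\gamma\sqrt t\,(N_t^2-M_t^2)\le\sqrt m\,M_t$, because
$\sum\alpha^k\le\sqrt t\,(\sum\alpha^{2k})^{1/2}$.

\subsection{The fourth moment.}
Some such restriction on \eqref{printed} is unavoidable. An iterate can be very
large on a rare event and remain so. On that event the biases of all later
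compressions add up, and the second moment underestimates their effect.

\begin{theorem}\label{counter}
For every integer $t\ge2$ there is a randomized iteration with $m=t^2$ that
satisfies the conditions of Section~\ref{sec:gen}, including all the additional
ones in Remark~\ref{rem:LW}, with $\alpha=\gamma=L_2=1$, $L_1=3$, and $C_b=4$,
and for which
\[
\opnorm{V_t-v_t}\ge1-\frac1t
\qquad\text{and}\qquad
\max_{r<t}\bigl(\E\norm{V_r}_1^\nu\bigr)^{1/\nu}\le3\,t^{1-2/\nu}
\quad\text{for all }\nu\ge2.
\]
\end{theorem}

Here $M_t\le3$, so the right-hand side of \eqref{printed} is at most
$12/\sqrt t+9/t$. Thus \eqref{printed} fails at $t=400$, and no constant factor
repairs it. If $N_t$ in \eqref{bound} were defined by a moment of order
$2\le\nu<4$, the right-hand side would be at most $9/\sqrt t+9\,t^{1-4/\nu}$,
which also tends to zero. As they stand, both \eqref{bound} and \eqref{crude}
are attained in this example up to a constant factor.

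\begin{remark}
The value $\alpha=1$ is only a convenience. With $T=t$, the same example
satisfies the conditions for $\alpha=1-1/t$ once $L_1$ and $L_2$ are multiplied
by $4$. The compression in the example is built for the purpose. It meets every
hypothesis of the general theorem, but it is not one of the practical rules
proposed in \cite{LW}.
\end{remark}

\subsection{Non-negative matrices.}
We next recover the dimension independent bounds of \cite[Corollary~1]{LW}. Let
$K$ be an irreducible non-negative $n\times n$ matrix, $n\ge2$. By the
Perron--Frobenius theorem its spectral radius $\lambda_*>0$ is an eigenvalue
with positive left and right eigenvectors $v_L$ and $v_R$. Normalize so that
$\norm{v_R}_1=1$, and set
\[
\kappa=\frac{\max_j(v_L)_j}{\min_j(v_L)_j},\qquad
S_{ij}=\frac{(v_L)_iK_{ij}}{\lambda_*(v_L)_j}.
\]
The matrix $S$ is column stochastic. We write $\one$ for the vector of ones and
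$\mathbf e_j$ for the standard basis vectors.

\begin{corollary}\label{nonneg}
Suppose that $V_0$ is non-negative and non-zero, and that the compressions
satisfy \eqref{basic} and preserve non-negativity.
\begin{enumerate}
\item[\textup{(i)}] For $\M(v)=Kv$, the bounds of Theorem~\ref{main} hold with
$\alpha=\norm K_1$, $L_1=1$, and $L_2=0$. Moreover
$\E\norm{V_r}_1^2\le\norm K_1^{2r}(1+\gamma^2/m)^r\norm{V_0}_1^2$.
\item[\textup{(ii)}] For $\M(v)=Kv/\norm{Kv}_1$, suppose that no non-zero
vector is compressed to zero, so that the iteration is defined. Then the bounds
of Theorem~\ref{main} hold with $M_t=N_t=1$, $L_1=8\kappa^3$, $L_2=16\kappa^5$,
and
\[
\alpha=\sup\{\norm{Sx}_1:\ x\in\mathbb R^n,\ \norm x_1=1,\ \one^\tp x=0\}\le1.
\]
For all $t\ge1$ the total error satisfies
\begin{equation}\label{total}
\opnorm{V_t-v_R}\le8\kappa^3\Bigl(\frac{\gamma}{\sqrt m}\sum_{k=1}^t\alpha^k
+\alpha^t\,\opnorm{V_0-v_R}\Bigr).
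\end{equation}
\end{enumerate}
\end{corollary}

When $\alpha<1$ the sum in \eqref{total} is at most $\alpha/(1-\alpha)$, which
gives the bound of \cite{LW} with explicit constants. Because $G$ may depend on
$v$, one algebraic identity verifies both stability conditions, and the power
iteration map need not be differentiated. The passage from $K$ to $S$ is taken
from \cite{LW}. The identity is the usual expansion of a ratio in the analysis
of particle methods (see e.g.\ \cite{DM}).

\begin{remark}
It is asserted in \cite[Corollary~1]{LW} that $\alpha<1$ always holds, but this
has to be assumed. If $P$ is the cyclic shift on four coordinates, then
$K=S=(I+P)/2$ is irreducible and aperiodic, yet
$\norm{S(\mathbf e_1-\mathbf e_3)}_1=2$ and so $\alpha=1$.
\end{remark}

\section{Discussion}

The error of FRI is governed by the mean and variance of one scalar function of
one compressed vector. Since that vector is held fixed while these are
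estimated, the matrices in the stability conditions can be chosen separately at
each point, with no requirement of measurability. The randomness of the
iterates enters only once, when the one-step estimate is averaged, and this
makes it plain which moments are needed. We have not considered the
refinements for perturbations of the identity in \cite[Theorems~5 and~6]{LW}.
Nor have we addressed the harder problem of verifying the stability conditions,
with constants that grow slowly with dimension, for matrices with entries of
both signs.

\appendix
\section*{List of proofs}

\begin{proof}[Proof of Theorem \textup{\ref{main}}]
Fix $f$ with $\norm f_\infty\le1$, and for $0\le r\le t$ set
\[
g_r(v)=f^\ct\bigl(\M^{t-r}(v)-v_t\bigr),\qquad \rho_r=\norm{g_r(V_r)}_{L^2}.
\]
Then $\rho_0=0$, the quantity to be bounded is $\rho_t$, and
$\rho_{r+1}=\norm{g_r(\Phi_r(V_r))}_{L^2}$ for $r<t$.

Condition on $V_r=v$. Since $\Phi_r$ is independent of $V_r$, the vector
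$Y=\Phi_r(v)$ still satisfies \eqref{basic}. Put $y=Y$ in \eqref{st1} and
\eqref{st2}, use \eqref{rows}, and note that $p(Y-v)$ has mean zero. This gives
\begin{equation}\label{onestep}
\norm{g_r(Y)-g_r(v)}_{L^2}\le L_1\alpha^{t-r}\delta(v),\qquad
|\E g_r(Y)-g_r(v)|\le L_2\alpha^{t-r}\delta(v)^2.
\end{equation}
The mean square of $g_r(Y)$ is $|\E g_r(Y)|^2$ plus the variance, and the
variance is at most the mean square distance to the constant $g_r(v)$. Hence
\[
\E|g_r(Y)|^2\le\bigl(|g_r(v)|+L_2\alpha^{t-r}\delta(v)^2\bigr)^2
+\bigl(L_1\alpha^{t-r}\delta(v)\bigr)^2.
\]
Averaging over $v=V_r$ and using the triangle inequality in $L^2$, we obtain
\[
\rho_{r+1}^2\le(\rho_r+b_r)^2+a_r^2,\qquad\text{where}\quad
a_r=\frac{\gamma L_1M_t}{\sqrt m}\,\alpha^{t-r},\quad
b_r=\frac{\gamma^2L_2N_t^2}{m}\,\alpha^{t-r}.
\]
If $\rho_r\le A+B$ with $A,B\ge0$, then $\rho_{r+1}$ is at most the length of
the plane vector $(A,a_r)+(B+b_r,0)$, and so
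$\rho_{r+1}\le(A^2+a_r^2)^{1/2}+B+b_r$. By induction,
\[
\rho_t\le\Bigl(\sum\nolimits_{r<t}a_r^2\Bigr)^{1/2}+\sum\nolimits_{r<t}b_r,
\]
which is \eqref{bound}. The first inequality in \eqref{onestep} alone gives
$\rho_{r+1}\le\rho_r+a_r$, and hence \eqref{crude}.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{counter}}]
Let $m=t^2$ and $n=m+2$, and write $v=(w,x,z)$ with $w\in\mathbb C^m$ and
$x,z\in\mathbb C$. Take $v_0=(0,1,0)$,
$\mathcal X=\mathcal Y=\{|x|\le1\}$, and
\[
\M(w,x,z)=(w,\,0,\,z+x^2),\qquad
\Phi_r(w,x,z)=\Bigl(w+\frac{\xi_rx}{t}\,\sigma_r,\ \,
x+\frac{\norm w_1}{t}\,\eta_r,\ \,z\Bigr).
\]
Here $\sigma_r$ is uniform on $\{\pm1\}^m$, $\eta_r$ is uniform on $\{\pm1\}$,
$\xi_r\in\{0,1\}$ equals $1$ with probability $1/m$, and all of these variables
are independent.

\emph{The basic conditions.} The compression is unbiased. Since the signs are
independent, for $\norm f_\infty\le1$,
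\[
\E|f^\ct(\Phi_r(v)-v)|^2\le\frac1m\cdot\frac{|x|^2}{t^2}\cdot m
+\frac{\norm w_1^2}{t^2}\le\frac{\norm v_1^2}{m},
\]
so we may take $\gamma=1$. Also
$\norm{\Phi_r(v)-v}_1=\xi_rt|x|+\norm w_1/t$ has $L^2$ norm at most
$\norm v_1$, so we may take $C_b=4$.

\emph{The stability conditions.} For $k=0$, let $G$ have the single non-zero
row $f^\ct$ and let $A=I$; the left-hand side of \eqref{st2} then vanishes. For
$k\ge1$ we have $\M^k=\M$. Let $\ell$ be the row $f^\ct$ with its $x$-entry set
to zero. For $v=(w,x,z)$ and $y=(w',x',z')$ in $\mathcal X$,
\[
f^\ct\M(y)-f^\ct\M(v)=\ell(y-v)+\bar f_n\,(x'+x)(x'-x).
\]
Since $|x'+x|\le2$, \eqref{st1} holds with $L_1=3$ when the non-zero rows of
$G$ are $\ell/3$ and $2\mathbf e_{m+1}^\tp/3$. Let $A$ be the Jacobian of $\M$,
which is bounded on $\mathcal X$. The left-hand side of \eqref{st2} is then
$|f_n|\,|x'-x|^2$, so \eqref{st2} holds with $L_2=1$ when $G'$ has the single
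non-zero row $\mathbf e_{m+1}^\tp$.

\emph{The iterates.} Let $W=\xi_0\sigma_0/t$, so that $\norm W_1=\xi_0t$. Then
$\Phi_0(v_0)=(W,1,0)$, and $\Phi_r(W,0,z)=(W,\xi_0\eta_r,z)$ for $r\ge1$. All
iterates and their compressions therefore lie in $\mathcal X$, and for $r\ge1$,
\[
V_r=\bigl(W,\,0,\,1+(r-1)\xi_0\bigr),\qquad v_r=(0,0,1).
\]
Taking $f=\mathbf e_n$ gives
$\opnorm{V_t-v_t}\ge(t-1)\norm{\xi_0}_{L^2}=1-1/t$. For $r<t$ we have
$\norm{V_r}_1\le1+2t\xi_0$, and so
$(\E\norm{V_r}_1^\nu)^{1/\nu}\le1+2t^{1-2/\nu}\le3t^{1-2/\nu}$.
\end{proof}

\begin{proof}[Proof of Corollary \textup{\ref{nonneg}}]
(i) Take $p=f^\ct K^k$, and let $G$ have the single non-zero row
$p/\norm K_1^k$. For non-negative $v$, \eqref{basic} gives
\[
\E\norm{\Phi_r(v)}_1^2=\E|\one^\tp\Phi_r(v)|^2\le(1+\gamma^2/m)\norm v_1^2,
\]
and the moment bound follows by induction.

(ii) Let $\mathcal X$ be the set of probability vectors and $\mathcal Y$ the
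set of non-zero non-negative vectors. Scale $K$ and $v_L$ so that $\lambda_*=1$
and $1\le(v_L)_j\le\kappa$, and let $D=\operatorname{diag}(v_L)$. Then
$K^k=D^{-1}S^kD$. Since $v_L^\tp K^k=v_L^\tp$,
\begin{equation}\label{mass}
v_L^\tp y/\kappa\le\norm{K^ky}_1\le v_L^\tp y\qquad\text{for }y\in\mathcal Y.
\end{equation}
We claim that, for all $y,v\in\mathcal Y$,
\begin{equation}\label{diam}
\norm{\M^k(y)-\M^k(v)}_1\le d:=4\kappa\alpha^k.
\end{equation}
Indeed, we may rescale $y$ and $v$ so that $Dy$ and $Dv$ are probability
vectors. As $S$ preserves the sum of the entries, we then have
$\norm{K^k(y-v)}_1\le\norm{S^kD(y-v)}_1\le2\alpha^k$, while
$\norm{K^kv}_1\ge1/\kappa$. Now use
$\bigl\lVert a/\norm a-b/\norm b\bigr\rVert\le2\norm{a-b}/\norm b$, which holds
in any norm.

Fix $k$, $f$, and $v\in\mathcal X$, and let
$\Delta(y)=f^\ct\M^k(y)-f^\ct\M^k(v)$. By \eqref{diam}, $|\Delta|\le d$, so we
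may assume that $d>0$. Define the row vectors
\[
q=\frac{\one^\tp K^k}{\norm{K^kv}_1},\qquad
p=\frac{f^\ct K^k}{\norm{K^kv}_1}-\bigl(f^\ct\M^k(v)\bigr)\,q,
\]
so that $py=\Delta(y)\,qy$ for $y\in\mathcal Y$. Taking $y=\mathbf e_j$ and
using \eqref{mass}, we find $0<q_j\le\kappa^2$ and $|p_j|\le d\kappa^2$. The
matrix $G=G'$ whose non-zero rows are $p/(2d\kappa^2)$ and $q/(2\kappa^2)$ is
therefore admissible. Since $pv=0$ and $qv=1$, we have the identity
\[
\Delta(y)=p(y-v)-\Delta(y)\,q(y-v).
\]
It gives first
\[
|\Delta(y)|\le|p(y-v)|+d\,|q(y-v)|=8\kappa^3\alpha^k\norm{G(y-v)}_1,
\]
and then
\[
|\Delta(y)-p(y-v)|=|\Delta(y)|\,|q(y-v)|\le16\kappa^5\alpha^k\norm{G(y-v)}_1^2.
\]
These are \eqref{st1} and \eqref{st2}.

All iterates after $V_0$ lie in $\mathcal X$. If $c=\norm{V_0}_1\ne1$, apply
Theorem~\ref{main} with the initial vector $V_0/c$ and the first compression
$v\mapsto\Phi_0(cv)/c$. This preserves \eqref{basic} and changes no later
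iterate, so the theorem applies with $M_t=N_t=1$. Finally, \eqref{st1} with
$v=v_R$ and $y=V_0$, together with \eqref{rows}, gives
\[
\opnorm{\M^t(V_0)-v_R}\le8\kappa^3\alpha^t\,\opnorm{V_0-v_R}.
\]
Adding \eqref{crude} proves \eqref{total}. The same argument covers a random
$V_0$ independent of the compressions, with \eqref{crude} applied conditionally
on $V_0$.
\end{proof}

\end{document}
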